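# A Universal Analyst for One Unannounced Adaptive Query

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst asks at most $k$ statistical queries about $n$ samples. Only her last query depends on earlier answers, but the mechanism is not told which query is the last. We determine the minimax root mean squared error (RMSE) on that query, up to a factor $1+o(1)$ as $n,k\to\infty$. It is $\sqrt{2\ln k/n}$ when $\ln k=o(n)$, and in general it is obtained by inverting the capacity of a binary channel. A mechanism that is told which query is adaptive can achieve $1/\sqrt{2n}$ for every $k$.

The lower bound comes from one explicit analyst, who knows the population but nothing about the mechanism. For any fixed $\eta>0$ and large $n,k$, she runs in time $k^{O(\log\log k)}$ and forces a $1-\eta$ fraction of the minimax error on every mechanism. A deterministic variant of Thresholdout matches the bound against all two-round analysts.

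## 1 Introduction

An analyst may compute many planned statistics, look at the results, and then ask one follow-up question. If she announces the follow-up, overfitting is easy to prevent: answer it on data held in reserve. Usually she does not announce it, and the mechanism must decide for itself when to use the reserve.

Anonymous [2018] study this "one hard query" workload empirically. Their benchmark, *Oracle Sample Splitting*, is told when the adaptive query arrives and answers it on an untouched half of the sample. Its RMSE on a $[0,1]$-valued query is at most $1/\sqrt{2n}$. In their experiments, Thresholdout [Dwork et al., 2015a] nearly matches the oracle when $k$ is large. Their bound for Thresholdout (Theorem B.9) also depends only on how often the holdout is used, and not on $k$. However, their ranking of mechanisms reverses under a second, tracing workload, and they conjecture that a single strategy can be hard for all the mechanisms they test.

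This raises two questions. How close can a mechanism come to the oracle? And can one query strategy force the optimal error on every mechanism?

Existing theory gives the upper bound $O(\sqrt{\log k/n})$, with high probability, for two rounds with an unknown boundary [Dwork et al., 2015b]. For fully adaptive queries, Gribelyuk et al. [2026] achieve error $1/\sqrt n+\sqrt k/n$ up to logarithmic factors, improving on Bassily et al. [2016]. The lower bounds for unrestricted mechanisms draw their strength from many rounds of adaptivity [Hardt and Ullman, 2014, Steinke and Ullman, 2015, Livni, 2024, Lyu and Talwar, 2025]. The classical $\sqrt{\log k/n}$ lower bound concerns the largest of $k$ errors, and so applies to the oracle as well. To our knowledge, no earlier result rules out RMSE $O(1/\sqrt n)$ on a single unannounced adaptive query.

### 1.1 Contributions

Let $C(\tau)$ be the capacity, in nats, of the channel whose two inputs produce $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2+\tau)$. It is increasing on $[0,1/2]$, with $C(\tau)=\tau^2/2+O(\tau^3)$ and $C(1/2)=\ln(5/4)$. Set $C^{-1}(c)=1/2$ for $c\ge\ln(5/4)$, and define
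$$\tau^\star=C^{-1}\!\left(\frac{\ln k}{n}\right).$$

**Theorem 1.1.** *For every $\eta\in(0,1/2]$ there is an $n_0$ such that the following hold whenever $n,k\ge n_0$.*

1. *There is a mechanism with RMSE at most $(1+\eta)\tau^\star$ on each query of every two-round analyst, for every population.*
2. *There is a one-hard-query analyst, with a random population, against whom every mechanism has RMSE at least $(1-\eta)\tau^\star$ on the hard query. She uses $k^{O_\eta(\log\log k)}$ arithmetic operations.*

**The value of the oracle** The theorem places no restriction on the relative sizes of $n$ and $k$. When $\ln k=o(n)$, the minimax RMSE is asymptotic to $\sqrt{2\ln k/n}$, which is $2\sqrt{\ln k}$ times the oracle's guarantee. So neither a tuning of Thresholdout nor any other mechanism stays within a constant factor of the oracle. At $k=(5/4)^n$, one adaptive query forces RMSE $1/2-o(1)$, which is what always answering $1/2$ achieves.

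**A single strategy for all mechanisms** The analyst is fixed before the mechanism, which may be stateful, computationally unbounded, and designed with her algorithm in hand. She uses the answers to non-adaptive queries to estimate how a hard query would have fared, without asking it. This proves a minimax version of the single-strategy conjecture for two-round workloads. When $\ln k$ is small compared with $n$, her population has only $O_\eta(\log k)$ points.

**Scope** The analyst forces the minimax error. We do not claim that she forces each suboptimal mechanism's own worst-case error. As in the fingerprinting lower bounds, she knows the population. The lower bound is asymptotic and gives no numerical guarantee at the sample sizes used in the experiments of Anonymous [2018].

### 1.2 Preliminaries

A mechanism holds $\boldsymbol X\sim\mathcal D^n$ and answers queries $\phi:\mathcal X\to[0,1]$ one at a time. The RMSE of an answer $a$ is $(\mathbb E(a-\phi(\mathcal D))^2)^{1/2}$, where $\phi(\mathcal D)$ is the population mean. The mechanism knows $n$, $k$ and $\mathcal X$, but not $\mathcal D$ or the analyst's coins.

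A *two-round analyst* asks at most $k$ queries. Her coins and $\mathcal D$ determine the length of the first round and its queries. The remaining queries may also depend on the first-round answers. The start of the second round is not announced. She is a *one-hard-query analyst* if the second round has one query. We call first-round queries *probes*.

Write $\mathrm{kl}(y\|w)$ for the relative entropy between $\mathrm{Ber}(y)$ and $\mathrm{Ber}(w)$. Then
$$\mathrm{JS}_\lambda(y,z)=\min_{w}\big[\lambda\,\mathrm{kl}(y\|w)+(1-\lambda)\,\mathrm{kl}(z\|w)\big],\qquad C(\tau)=\max_{\lambda\in[0,1]}\mathrm{JS}_\lambda(\tfrac12,\tfrac12+\tau).$$
The minimax theorem gives the dual form
$$C(\tau)=\min_w\max\big\{\mathrm{kl}(\tfrac12\|w),\ \mathrm{kl}(\tfrac12+\tau\|w)\big\}.\tag{1}$$
Given $\tau$, let $\psi(a)$ be $(a-1/2)/\tau$ clipped to $[-1,1]$. Appendix A collects the other standard facts we use.

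## 2 An Optimal Mechanism for Two Rounds

The mechanism answers from a training set. When the holdout disagrees, it shifts the answer by a multiple of $2\tau$.

For $n,k\ge2$, let $u>0$ solve $4k(1+u)e^{-u}\ln(8k^3)=1$. Then $u\ge\max\{4,\ln k\}$, and $u/\ln k\to1$ as $k\to\infty$. Let $\tau=C^{-1}(u/(n-1))$. If $\tau=1/2$, the mechanism always answers $1/2$. Otherwise it runs as follows.

> **Algorithm 1** (Rounded holdout)
>
> Let $\lambda$ attain the maximum defining $C(\tau)$. Use $m=\lceil\lambda(n-1)\rceil$ samples for training and $h=n-m$ as a holdout. For a query with training mean $y$ and holdout mean $z$:
>
> 1. Let $c$ be the midpoint of the interval $J(y)=\{z'\in[0,1]:\mathrm{JS}_\lambda(y,z')<C(\tau)\}$.
> 2. Let $r$ be the integer nearest to $(z-c)/(2\tau)$, breaking ties toward $0$.
> 3. Output $c+2\tau r$.

**Theorem 2.1.** *For $n,k\ge2$, every population and every two-round analyst, this mechanism has RMSE at most $\tau+7/\sqrt{n-1}$ on each query.*

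The proof is in Appendix B.1.

**Comparison with Prior Work** Checking a training answer against a holdout is the idea of Thresholdout. Rounding the corrections and bounding their description length follows Dwork et al. [2015a], Blum and Hardt [2015] and Rogers et al. [2020]. What is specific here is the choice of $\lambda$ and $J(y)$, which gives the optimal constant. For comparison, the Gaussian-mechanism bound of Anonymous [2018], which covers fully adaptive analysts, is of order $k^{1/4}/\sqrt n$ for a single query.

## 3 Analyst Strategies That Work Against Every Mechanism

Both strategies below ask random probes and place the hard query at a uniformly random position. From the mechanism's point of view, the hard query resembles a rare probe, of a kind that still occurs many times among $k$ probes. The analyst can therefore learn how such queries are answered. She chooses between the two strategies using only $n$, $k$ and $\eta$.

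### 3.1 A weighting strategy for small error

Fix $\eta\in(0,1/20]$ and let $\gamma=\eta^2$. Let $K=K(\eta)$ be the integer supplied by Lemma B.1, and set
$$d=\Big\lceil\frac{32K^2}{\gamma^2}\ln k\Big\rceil,\qquad \sigma=\sqrt{\frac dn},\qquad g=\sqrt{\frac{8(1-\eta)\ln k}{d}},$$
$$\tau=(1-2\eta)\sqrt{\frac{2\ln k}{n}},\qquad R=k^{1-\eta/4}.$$
Note that $2Kg\le\gamma$. We take $(\ln k)/n$ small enough that $\sigma K\le1/2$.

**Populations and queries** Let $\Theta$ be the set of multiples of $1/K$ in $[-K,K]$. For $\theta\in\Theta^d$, a sample from $\mathcal D_\theta$ is a pair $(i,b)$, where $i$ is uniform in $[d]$ and $b\in\{\pm1\}$ has conditional mean $\sigma\theta_i$. For $v\in\{\pm1\}^d$, let $\phi_v(i,b)=(1+v_ib)/2$, so that
$$\phi_v(\mathcal D_\theta)=\frac12+\frac{\sigma}{2d}\langle v,\theta\rangle.\tag{2}$$

**Hypotheses** The analyst knows $\theta$, but she does not know what the sample says about $\theta$. She keeps weights on candidate posteriors. Let $\mathcal H$ be the set of product distributions $P$ on $\Theta^d$ whose marginal probabilities are multiples of $d^{-2}$ and which satisfy
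$$\sum_{i=1}^d(1-\mathrm{Var}_P\,\theta_i)_+\le\gamma d.\tag{3}$$
Then $\ln|\mathcal H|\le d|\Theta|\ln(d^2+1)$.

**Hard queries** Let $\omega$ be a distribution on $\mathcal H$. Under the mixture $P\sim\omega$, $\theta\sim P$, define
$$e_i=\mathbb E[\theta_i\mid\theta_{<i}],\qquad V_i=\mathrm{Var}(\theta_i\mid\theta_{<i}),\qquad \alpha_i=1/\max\{V_i,1\}.$$
On prefixes of probability zero, take $e_i=0$ and $V_i=1$. For a sign $s$, let $Q^s_\omega(\cdot\mid\theta)$ be the product distribution on $\{\pm1\}^d$ whose $i$th coordinate has mean $sg\alpha_i(\theta_i-e_i)$.

**Scores** With $s$ a uniform sign, define
$$\mathrm{err}(a,\theta,v)=\min\Big\{1,\frac{(a-\phi_v(\mathcal D_\theta))^2}{4\tau^2}\Big\},\qquad G_\omega(P;v,a)=\mathop{\mathbb E}_{s,\ \theta\sim P}\big[2^dQ^s_\omega(v\mid\theta)\,\mathrm{err}(a,\theta,v)\big].$$
Suppose $P$ is the true posterior and $a$ is the answer to a uniform probe $v$. Then $G_\omega$ is an unbiased estimate of the loss that a hard query would have caused. Let $\widetilde G_\omega=\min\{G_\omega,R\}$.

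> **Algorithm 2** (Weighting strategy)
>
> 1. Draw $\theta\in\Theta^d$ and $t\in[k]$ uniformly. The population is $\mathcal D_\theta$. Let $\omega_1$ be uniform on $\mathcal H$.
> 2. For $j<t$, ask $\phi_{v^j}$ for a uniform $v^j$, receive $a_j$, and set
> $$\omega_{j+1}(P)\propto\omega_j(P)\big(1-\eta\,\widetilde G_{\omega_j}(P;v^j,a_j)/R\big).$$
> 3. Draw a uniform sign $s$ and $v\sim Q^s_{\omega_t}(\cdot\mid\theta)$. Ask $\phi_v$.

**Theorem 3.1.** *For every $\eta\in(0,1/20]$ there are $c_0>0$ and $k_0$ such that, if $k\ge k_0$ and $\ln k\le c_0n$, every mechanism has mean squared error at least $(1-10\eta)\cdot2\ln k/n$ on the hard query of Algorithm 2.*

The proof is in Appendix B.2. Informally, the constant arises as follows. The weights leave variance $V$ in a coordinate of $\theta$, while the sample leaves variance about $1$. For $V\ge1$, the tilt in that coordinate is visible to the mechanism at about $g^2(V-1)/(2V^2)\le g^2/8$ nats. The total is below $\ln k$ whatever the weights are, and the tilt moves the true answer by about $\sigma g/2$.

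Each step takes $|\mathcal H|\,|\Theta|^d\,\mathrm{poly}(d)=k^{O_\eta(\log\log k)}$ operations. The domain size $2d$ is optimal up to a factor depending on $\eta$. Indeed, on a finite domain the empirical mean has RMSE at most $\sqrt{|\mathcal X|/(4n)}$ on any query, however it was chosen.

### 3.2 A tracing strategy for constant error

Fix $\tau\in(0,1/2)$ and $\eta,\zeta>0$. Let $w\in(0,1)$ attain the minimum in (1), and set
$$N=\lceil n/\eta\rceil,\qquad R=e^{n(C(\tau)+\zeta)},\qquad \Gamma=k/n^2.$$

We use the one-time-pad encoding of Hardt and Ullman [2014] and Steinke and Ullman [2015]. Draw uniform keys $\kappa_1,\dots,\kappa_N\in\{0,1\}^k$, and let $\mathcal D$ be uniform on the pairs $(i,\kappa_i)$. To *ask* $x\in\{0,1\}^N$ at step $j$ is to submit the query $(i,\kappa)\mapsto x_i\oplus\kappa_i(j)\oplus\kappa(j)$. Its population mean is the average of $x$.

For $A\subseteq[N]$, let $Q_{A,z}$ be the product distribution on $\{0,1\}^N$ with bias $1/2$ on $A$ and bias $z$ elsewhere.

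> **Algorithm 3** (Tracing strategy)
>
> 1. Draw $t\in[k]$ uniformly and set $A=\emptyset$. Set $\mathrm{score}(i,B)=0$ for all $i\in[N]$ and all $B\subseteq[N]\setminus\{i\}$ with $|B|<n$.
> 2. For each $j<t$:
>    - Draw $z$ uniformly from $[\frac12-\tau,\frac12+\tau]$. Let $p=w$ if $z\ge\frac12$, and $p=1-w$ otherwise.
>    - Ask $x\sim\mathrm{Ber}(p)^N$ and receive $a$. Let $W_B$ be the likelihood ratio of $x_B$ under $Q_{A,z}$ against $\mathrm{Ber}(p)^N$.
>    - For every $i\notin A$ and every $B$, add to $\mathrm{score}(i,B)$ the quantity
>    $$\psi(a)\,\frac{x_i-p}{p(1-p)}\,W_B\,\mathbf 1\{W_B\le R\}.$$
>    - Add to $A$ every $i$ that has a score of at least $\Gamma$.
> 3. Draw a uniform sign $s$ and ask $x\sim Q_{A,\,1/2+s\tau}$.

**Theorem 3.2.** *Fix $\tau,\eta\in(0,1/2)$ and $\zeta>0$. If $n$ is sufficiently large and $\ln k\ge n(C(\tau)+2\zeta)$, every mechanism has RMSE at least $(1-2\eta)\tau$ on the hard query of Algorithm 3.*

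The proof is in Appendix B.3. The running time is $k\,2^N\mathrm{poly}(N)$, which is polynomial in $k$ in this range. Appendix B.4 deduces Theorem 1.1.

**Comparison with Prior Work** Algorithm 2 combines multiplicative weights against a best response [Freund and Schapire, 1999] with importance-weighted loss estimates [Auer et al., 2002]. Its coordinate-by-coordinate construction is in the style of the couplings of Marton [1986]. Algorithm 3 builds on the scores of Tardos [2008] and the dynamic accusations of Laarhoven et al. [2013] and Steinke and Ullman [2015]. Those dynamic schemes change later queries after each accusation. Here the weights $W_B$ simulate the changes, so every query but the last is non-adaptive.

## A Omitted Preliminaries

**The capacity function** Since $\mathrm{kl}$ is jointly convex, so is $\mathrm{JS}_\lambda$. Also $\mathrm{JS}_\lambda(y,z)=\mathrm{JS}_\lambda(1-y,1-z)$. The function $C$ is continuous and convex, with $C(0)=0$.

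Pinsker's inequality with $\lambda=1/2$ gives the first bound below. Taking $w=1/2$ at a maximizing $\lambda$ gives the second:
$$\tau^2/2\le C(\tau)\le(1-\lambda)\,\mathrm{kl}(\tfrac12+\tau\|\tfrac12)\le4(1-\lambda)\tau^2.\tag{4}$$
Hence $C$ is strictly increasing, $C^{-1}$ is concave, and every maximizing $\lambda$ has $1-\lambda\ge1/8$. Taking $w=(1+\tau)/2$ in (1) gives $C(\tau)=\tau^2/2+O(\tau^3)$. At $\tau=1/2$, the choice $w=4/5$ makes both terms in (1) equal to $\ln(5/4)$.

**Theorem A.1** (Hoeffding [1963]). *If $y$ is the mean of $m$ independent $[0,1]$-valued variables and $\mathbb Ey=p$, then $\Pr[m\,\mathrm{kl}(y\|p)\ge x]\le2e^{-x}$. In particular, $\Pr[2m(y-p)^2\ge x]\le2e^{-x}$.*

**Theorem A.2** (Freedman [1975]). *Suppose a martingale starts at $0$, has increments bounded by $b$ in absolute value, and has conditional variances summing to at most $V$. It reaches $\Gamma>0$ with probability at most $\exp(-\Gamma^2/(2V+2b\Gamma))$.*

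## B Omitted Proofs

### B.1 Proof of Theorem 2.1

The case $\tau=1/2$ is immediate, so assume $C(\tau)=u/(n-1)$. Fix the analyst's coins. By (4), $h\ge(1-\lambda)(n-1)\ge(n-1)/8$.

**The interval is short.** By convexity, $J(y)$ is an interval, and it contains $y$. It cannot contain two points $z'$ and $z'+2\tau$. Otherwise $\mathrm{JS}_\lambda$ would be below $C(\tau)$ at both $(y,z'+2\tau)$ and $(1-y,1-z')$. It would then be below $C(\tau)$ at their midpoint $(\frac12,\frac12+\tau)$, contrary to the choice of $\lambda$.

Consequently $|c-y|\le\tau$, and $z\in J(y)$ implies $r=0$. If $|z-y|\ge2\tau$, the point at distance $2\tau$ from $y$ toward $z$ lies outside $J(y)$. Convexity then gives $\mathrm{JS}_\lambda(y,z)\ge C(\tau)|z-y|/(2\tau)$. So in all cases
$$|r|\le1+\frac{|z-y|}{2\tau}\le2+\frac{\mathrm{JS}_\lambda(y,z)}{C(\tau)}.\tag{5}$$

**Probes are rarely corrected.** For a probe with population mean $p$, let $Y=m\,\mathrm{kl}(y\|p)+h\,\mathrm{kl}(z\|p)$. Then $(n-1)\,\mathrm{JS}_\lambda(y,z)\le Y$. By Theorem A.1, $Y$ is stochastically dominated by $\ln4$ plus the sum of two independent standard exponentials. With (5), this gives
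$$\Pr[r\ne0]\le\Pr[Y\ge u]\le4(1+u)e^{-u}=\frac1{k\ln(8k^3)},\qquad \mathbb E|r|\le2+\frac{2+\ln4}{u}\le3.$$

For a vector $\boldsymbol r$ of first-round corrections, let $\ell(\boldsymbol r)=\sum_{j:r_j\ne0}\ln(8kr_j^2)$. Since $\ln(8kr^2)\le\ln(8k^3)+2|r|/k$, the realized vector has $\mathbb E\,\ell\le1+6=7$. Summing over all integer vectors,
$$\sum_{\boldsymbol r}e^{-\ell(\boldsymbol r)}\le\Big(1+\frac{\pi^2}{24k}\Big)^k<2.$$

**The holdout remains accurate.** Fix a position in either round. Given the training set, the query $\phi$ at that position is a function of $\boldsymbol r$. Theorem A.1 and a union bound over $\boldsymbol r$ show that its holdout mean satisfies
$$\Pr\big[2h(z-\phi(\mathcal D))^2>\ell(\boldsymbol r)+x\big]\le4e^{-x}.$$
Integrating, $\mathbb E(z-\phi(\mathcal D))^2\le(8+\ln4)/(2h)\le40/(n-1)$. The output is always within $\tau$ of $z$, so the triangle inequality in $L^2$ finishes the proof. $\square$

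### B.2 Proof of Theorem 3.1

Throughout, $\eta$ is fixed, $k\to\infty$ and $(\ln k)/n\to0$. Thus $d\to\infty$ and $\sigma\to0$. All error terms are uniform over the mechanism and over $\omega$. Let $P_{\boldsymbol X}$ be the posterior of $\theta$ given the sample.

**Lemma B.1.** *The integer $K$ can be chosen, depending only on $\eta$, so that eventually $P_{\boldsymbol X}$ is within total variation distance $|\Theta|/d$ of a member of $\mathcal H$ with probability at least $1-\gamma$.*

*Proof.* Let $n_i^\pm$ count the samples equal to $(i,\pm1)$. The posterior is a product distribution. Up to an additive constant, the log-probability of $x\in\Theta$ under its $i$th marginal is
$$n_i^+\ln(1+\sigma x)+n_i^-\ln(1-\sigma x)=\sigma(n_i^+-n_i^-)\,x-\sigma^2(n_i^++n_i^-)\Big(\frac{x^2}2+O(\sigma K^3)\Big).$$
Fix $K$ and condition on $\theta_i$. Then $\sigma^2(n_i^++n_i^-)\to1$ in probability. By the central limit theorem, $\sigma(n_i^+-n_i^-)$ converges in distribution to $\theta_i+Z$, with $Z$ standard normal. So the posterior variance converges in distribution to $\rho(\theta_i+Z)$, where $\rho(y)$ is the variance of the distribution on $\Theta$ proportional to $e^{-(x-y)^2/2}$.

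As $K\to\infty$, convergence of Riemann sums gives $\rho(y)\to1$ uniformly on $|y|\le K-\sqrt K$. The probability that $\theta_i+Z$ lies in this range also tends to $1$. Choose $K$ with $\mathbb E(1-\rho(\theta_i+Z))_+<\gamma^2/2$. By Markov's inequality, eventually the left side of (3) for $P_{\boldsymbol X}$ is at most $\gamma d/2$ with probability at least $1-\gamma$.

Now round each marginal to a distribution whose probabilities are multiples of $d^{-2}$. This moves it by at most $|\Theta|/d^2$ in total variation and changes its variance by $O(d^{-2})$. For large $d$, the rounded product lies in $\mathcal H$. $\square$

**Lemma B.2.** *Fix $\omega$ and $s$. Draw $P\sim\omega$, $\theta\sim P$ and $v\sim Q^s_\omega(\cdot\mid\theta)$. Let $\Pr_0$ refer to drawing $v$ uniformly and independently of $P$ instead. Then:*

- *(a) $v$ is uniform on $\{\pm1\}^d$;*
- *(b) $s(\phi_v(\mathcal D_\theta)-1/2)\ge\tau$ with probability at least $1-\eta-o(1)$;*
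- *(c) every event $E$ determined by $(P,v)$ has $\Pr[E]\le k^{1-\eta/2}\Pr_0[E]+o(1)$.*

*Proof.* Let $\hat\theta_i$ and $\rho_i$ be the mean and variance of $\theta_i$ under $P$. Let $\mathcal F_i$ be generated by $(\theta_{\le i},v_{\le i})$, and let $\mathcal G_i$ be generated by $\mathcal F_i$ and $P$. The vector $v_{<i}$ is produced from $\theta_{<i}$ with independent coins, and $P$ is a product distribution. Therefore
$$\mathbb E[v_i\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[sv_i\theta_i\mid\mathcal F_{i-1}]=g\min\{V_i,1\},$$
$$m_i:=\mathbb E[v_i\mid\mathcal G_{i-1}]=sg\alpha_i(\hat\theta_i-e_i).$$
The first identity proves (a).

Below we repeatedly replace a sum of $d$ bounded terms by the sum of their conditional means. The difference is a martingale with variance $O(d)$, and we write it as $O_P(\sqrt d)$.

For (b), the law of total variance gives $V_i\ge\mathbb E[\rho_i\mid\theta_{<i}]$. Jensen's inequality and (3) then give $\mathbb E\sum_i(1-V_i)_+\le\gamma d$. So with probability at least $1-\eta$, we have $\sum_i\min\{V_i,1\}\ge(1-\eta)d$. Moreover,
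$$s\langle v,\theta\rangle=g\sum_i\min\{V_i,1\}+O_P(\sqrt d).$$
Part (b) follows from (2), since $\sigma g(1-\eta)/2=(1-\eta)^{3/2}\sqrt{2\ln k/n}$ and $(1-\eta)^{3/2}>1-2\eta$.

For (c), consider $\alpha_i^2(\theta_i-e_i)^2$. Its conditional mean is $\alpha_i^2V_i$ given $\mathcal F_{i-1}$, and $m_i^2/g^2+\alpha_i^2\rho_i$ given $\mathcal G_{i-1}$. Comparing the two sums of conditional means,
$$\frac1{g^2}\sum_im_i^2=\sum_i\alpha_i^2(V_i-\rho_i)+O_P(\sqrt d)\le\Big(\frac14+\gamma\Big)d+O_P(\sqrt d).\tag{6}$$
The inequality uses $\alpha_i^2(V_i-1)\le1/4$, $\alpha_i^2(1-\rho_i)\le(1-\rho_i)_+$, and (3).

Let $\Lambda=\prod_i(1+v_im_i)$. We have $|m_i|\le\gamma$ and $\ln(1+x)\le x-x^2/2+|x|^3/3$. Also $\sum_iv_im_i=\sum_im_i^2+O_P(\sqrt d)$. With (6),
$$\ln\Lambda\le\frac{1+\gamma}2\sum_im_i^2+O_P(\sqrt d)\le(1+\gamma)(1+4\gamma)(1-\eta)\ln k+O_P(\sqrt d).$$
The coefficient of $\ln k$ is at most $1-0.7\eta$, and $d=O(\ln k)$. Hence $\Lambda\le k^{1-\eta/2}$ with probability $1-o(1)$.

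For either sign $b$, we have $\mathbb E[\mathbf 1\{v_i=b\}/(1+v_im_i)\mid\mathcal G_{i-1}]=1/2$. Conditioning successively gives $\mathbb E[\mathbf 1_E/\Lambda]=\Pr_0[E]$. Thus
$$\Pr[E,\ \Lambda\le k^{1-\eta/2}]\le k^{1-\eta/2}\Pr\nolimits_0[E],$$
which proves (c). $\square$

**Lemma B.3.** *For every $\omega$ and every function $a:\{\pm1\}^d\to\mathbb R$, with $P\sim\omega$ and an independent uniform $v$,*
$$\mathbb E\,\widetilde G_\omega(P;v,a(v))\ge\tfrac14-\eta-o(1).$$

*Proof.* Let $W(P,v)=\mathbb E_{s,\theta\sim P}[2^dQ^s_\omega(v\mid\theta)]$. Since $G_\omega\le W$, we have $\widetilde G_\omega\ge G_\omega\mathbf 1\{W\le R\}$. The expectation in the lemma is therefore at least
$$\mathbb E[\mathrm{err}(a(v),\theta,v)]-\Pr[W>R],$$
where both terms refer to the experiment of Lemma B.2 with a uniform sign $s$.

Markov's inequality gives $\Pr_0[W>R]\le1/R$. By (c), the second term is at most $k^{-\eta/4}+o(1)$.

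On the event in (b), $\mathrm{err}\ge(1-s\psi(a(v)))^2/4$, and the right side always lies in $[0,1]$. By (a), $v$ is independent of $s$, so the right side has mean at least $1/4$. The first term is thus at least $1/4-\eta-o(1)$. $\square$

*Proof of Theorem 3.1.* Consider a dry run in which all $k$ queries are probes. Condition on $\boldsymbol X$ and on the mechanism's coins. Let $a_j(v)$ be the answer that $\phi_v$ would receive at step $j$, and write $\widetilde G_j(P)=\widetilde G_{\omega_j}(P;v^j,a_j(v^j))$.

For every $P'\in\mathcal H$, the multiplicative weights inequality holds:
$$\sum_{j=1}^k\mathop{\mathbb E}_{P\sim\omega_j}\widetilde G_j(P)\le(1+\eta)\sum_{j=1}^k\widetilde G_j(P')+\frac{R\ln|\mathcal H|}{\eta}.\tag{7}$$
To see this, compare the final unnormalized total weight with the weight of $P'$, using $-(1+\eta)x\le\ln(1-x)\le-x$ for $0\le x\le\eta$.

The last term of (7) is $o(k)$. The probe $v^j$ is independent of $\omega_j$ and $a_j(\cdot)$, so Lemma B.3 applies at every step. Hence, for every $P'\in\mathcal H$,
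$$\frac1k\sum_{j=1}^k\mathbb E\,G_{\omega_j}(P';v^j,a_j(v^j))\ge\frac{1/4-\eta}{1+\eta}-o(1).\tag{8}$$

The real run agrees with the dry run before step $t$. The dry run depends on $\theta$ only through $\boldsymbol X$. So given $\boldsymbol X$, the coins and the earlier probes, $\theta$ still has law $P_{\boldsymbol X}$. The conditional mean of $\mathrm{err}$ on the hard query is therefore exactly the left side of (8), with $P_{\boldsymbol X}$ in place of $P'$.

That expression is the mean, over $\theta\sim P'$, of a $[0,1]$-valued function. Replacing $P'$ by $P_{\boldsymbol X}$ changes it by at most their total variation distance. Choose $P'$ by Lemma B.1 and average over $\boldsymbol X$. The mean squared error is at least
$$4\tau^2\left((1-\gamma)\frac{1/4-\eta}{1+\eta}-o(1)\right)\ge(1-9\eta-o(1))\,\frac{2\ln k}{n}.$$
The $o(1)$ term is below $\eta$ once $k$ is large and $(\ln k)/n$ is small. $\square$

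### B.3 Proof of Theorem 3.2

Here $n\to\infty$ with $\tau,\eta,\zeta$ fixed, and $k\ge Re^{\zeta n}$. Let $S$ be the set of indices in the sample.

The $j$th query is determined by the bits $x_i\oplus\kappa_i(j)$. For $i\notin S$, the bit $\kappa_i(j)$ is uniform and previously unused, so the masked bit is a fresh fair coin. We may count these masked bits, and the sampled keys, among the mechanism's coins. Condition on those coins and on the sampled indices. Each answer is then a function of the restrictions to $S$ of the vectors asked so far. As before, consider a dry run of $k$ probes.

**No index outside $S$ is accused.** Let $i\notin S$. Given the past and $z$, the bit $x_i$ is independent of $a$ and $W_B$. So $\mathrm{score}(i,B)$ is a martingale. Its increments are $O(R)$. Their conditional variances are also $O(R)$, because $\mathbb EW_B=1$. By Theorem A.2 and a union bound, some $i\notin S$ enters $A$ with probability at most
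$$N2^N\exp\big(-\Omega(k/(Rn^4))\big)=o(1).\tag{9}$$

**The scores measure correlation with the sign.** Fix a step $j$ and the past. Let $F(x)$ be the value of $\psi$ on the answer that $x$ would receive. It depends only on $x_S$. Let $\partial_iF$ be its value with $x_i=1$ minus its value with $x_i=0$, and let $M_j(z)=\mathbb E_{Q_{A,z}}F$. Expectation under a product measure is multilinear in the biases, so
$$M_j'(z)=\sum_{i\in S\setminus A}\mathbb E_{Q_{A,z}}[\partial_iF].$$

For $i\in S\setminus A$, take $B=S\setminus\{i\}$. Average over $x_i$ and then change measure on $x_B$. This shows that, given $z$, the expected increment of $\mathrm{score}(i,B)$ is
$$\mathbb E_{Q_{A,z}}\big[\partial_iF\cdot\mathbf 1\{W_B\le R\}\big].$$
Under $Q_{A,z}$, the variable $\ln W_B$ is a sum of fewer than $n$ independent bounded terms. Each has mean $\mathrm{kl}(\frac12\|p)$ or $\mathrm{kl}(z\|p)$. Both are at most $C(\tau)$, by (1), convexity and symmetry. Hoeffding's inequality gives $\Pr[W_B>R]\le e^{-\Omega(n)}$, uniformly in $A$ and $z$.

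Sum over $i$ and average over $z$. The expected increment of $\sum_{i\in S}\mathrm{score}(i,S\setminus\{i\})$ is at least
$$\frac{M_j(\frac12+\tau)-M_j(\frac12-\tau)}{2\tau}-2ne^{-\Omega(n)}.$$
The fraction equals $\mathbb E[s\psi(a)]/\tau$ for a hard query asked at step $j$.

A score stops changing once it reaches $\Gamma$, so no score exceeds $\Gamma+O(R)$. Summing over $j$ and dividing by $k$, the hard query at the uniform position $t$ satisfies
$$\mathbb E[s\psi(a)]\le\tau\left(\frac{n(\Gamma+O(R))}{k}+2ne^{-\Omega(n)}\right)=o(1).$$

**The error.** Clipping can only move $(a-1/2)/\tau$ closer to $s$, so
$$\mathbb E(a-\tfrac12-s\tau)^2\ge\tau^2\,\mathbb E(\psi(a)-s)^2\ge\tau^2\big(1-2\,\mathbb E[s\psi(a)]\big)\ge\tau^2(1-o(1)).$$
By (9), $|A|\le n\le\eta N$ with probability $1-o(1)$. Hence the population mean of the hard query is within $\eta\tau+1/(2\sqrt N)+o(1)$ of $\frac12+s\tau$ in $L^2$. By the triangle inequality, the RMSE is at least $(1-\eta)\tau-o(1)$. $\square$

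### B.4 Proof of Theorem 1.1

For part 1, apply Theorem 2.1. Concavity of $C^{-1}$ gives
$$C^{-1}\Big(\frac u{n-1}\Big)\le\frac{un}{(n-1)\ln k}\,\tau^\star=(1+o(1))\,\tau^\star.$$
By (4), $\tau^\star\ge\min\{1/2,\sqrt{\ln k/(4n)}\}$. So the remaining term $7/\sqrt{n-1}$ is $o(\tau^\star)$.

For part 2, let $\eta'=\eta/10$ and take $c_0$ from Theorem 3.1 with parameter $\eta'$. If $\ln k\le c_0n$, use Algorithm 2. This suffices because (4) gives $\tau^\star\le\sqrt{2\ln k/n}$.

Otherwise, put $\delta=\eta'C^{-1}(c_0)$, and let $\tau$ be the largest multiple of $\delta$ that is at most $\tau^\star-\delta$. Then $(1-2\eta')\tau^\star\le\tau<1/2$. Since $C$ is convex and $C(0)=0$,
$$\frac{\ln k}n\ge C(\tau^\star)\ge C(\tau)+C(\delta).$$
Theorem 3.2, with parameters $\eta'$ and $\zeta=C(\delta)/2$, gives RMSE at least $(1-2\eta')^2\tau^\star\ge(1-\eta)\tau^\star$. Only finitely many values of $\tau$ occur, so one $n_0$ works for all of them. Finally, $n<(\ln k)/c_0$ in this case, so Algorithm 3 uses $k^{O_\eta(1)}$ operations. $\square$
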